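# A Short Proof That a Method of Scientific Inquiry Is Universal

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osherson, Stob and Weinstein defined a paradigm of inquiry for countable structures in a countable first-order language. They showed that a single oracle machine extends every theory that any scientist can extend. A short, self-contained proof of this theorem is given. Once the atomic formulas are put in a fixed order, the universal assumption that the machine needs can be read off from the behavior of any successful scientist. The main lemma also shows that an extendable theory need not be uniformly extendable, contrary to a corollary stated by those authors.

**Keywords.** Inductive inference, first-order logic, compactness, universal methods of inquiry

## 1. Introduction

This paper gives a short proof of the main theorem of Osherson, Stob and Weinstein (1992, Theorem 18), a work cited below as OSW. In their paradigm a scientist knows a theory T and receives the atomic facts about an unknown countable model of T. The scientist must stabilize on a true sentence of a prescribed kind that goes beyond T and the data. The theorem says that a certain machine M succeeds on T whenever any scientist does. It is proved here for the same machine and in the same generality. The only results assumed are the Compactness and Löwenheim–Skolem Theorems, together with the Completeness Theorem, which is needed to define M.

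The machine searches for a universal assumption that has an interesting consequence and is never refuted. The difficulty is to show that such an assumption exists. It will be obtained as follows.

**(1)** Suppose that scientist Ψ is successful. Then:

- a) Present the atomic formulas to Ψ in one fixed order, each affirmed or denied.
- b) Write down the universal formulas which say: "Given the first n objects, there are no data that lead Ψ away from θ at time n or later."
- c) Observe that in every model of T these formulas can be satisfied for some n and θ, since otherwise Ψ could be made to diverge.
- d) Observe that together with T they imply θ, since Ψ converges only to truths. By compactness, finitely many of them suffice.

OSW refer for their proof to Osherson, Stob and Weinstein (1990). The most direct earlier technique known to me for results of this kind is that of locking pairs (see Martin & Osherson, 1998, Chapter 3). It first builds an environment and an assignment simultaneously, in order to find a data sequence and a tuple that lock the scientist onto a conjecture. It then takes the universal type of the tuple, and carries data from any other model realizing that type back into the original model. A related characterization by infinitary sentences is proved by Bazhenov, Fokina and San Mauro (2020) from the pullback theorem for Turing computable embeddings, and is extended by Cipriani and Rossegger (2025).¹

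Plan (1) removes two parts of the locking argument. First, only an assignment is constructed. The fixed order then determines the environment, so there is no locking sequence and no need to arrange that every fact gets listed. Second, the formulas in (1)b are defined without reference to a structure, so there are no types and no transfer of data between models.

The ingredients have precedents. The diagonal argument for (1)c is the Baire category argument behind the locking lemma of Blum and Blum (1975). Listing the atomic diagram in a fixed order is customary in computable structure theory. Expressing a property of all continuations of a tuple by formulas is the idea of the transforms of Vaught (1974). The analysis of M's search is the usual one for identification by enumeration (Gold, 1967). The contribution here is to combine these so as to shorten the proof.

Section 2 recalls the paradigm and Section 3 the machine. Section 4 contains the whole proof, followed by two corollaries. Section 5 applies the main lemma to a stricter criterion of success, and Section 6 concludes.

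## 2. The paradigm of inquiry

The concepts in this section and the next are those of OSW.

### 2.1. Preliminaries

Let ℒ be a countable first-order language with identity, with variables x₀, x₁, …. Its set of sentences is ℒ_sen. A formula is *basic* if it is atomic or negated atomic. It is *universal* (respectively, *existential*) if it has the form ∀ȳξ (respectively, ∃ȳξ) with ξ quantifier-free. Free variables are allowed, and ȳ may be empty. A finite conjunction of universal formulas is equivalent to a universal formula.

"Structure" means finite or countably infinite structure for ℒ. For a set X of formulas, X ⊨ ψ means that every structure and assignment satisfying X satisfy ψ. By the Löwenheim–Skolem Theorem, admitting uncountable structures would not change this relation. By the Compactness Theorem, X ⊨ ψ implies X₀ ⊨ ψ for some finite X₀ ⊆ X. We call X *satisfiable in* 𝒮 if a single assignment to 𝒮 satisfies all its members. A tuple (a₀, …, aₙ₋₁) is identified with the partial assignment xᵢ ↦ aᵢ.

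MOD(T) is the class of structures satisfying T ⊆ ℒ_sen, and Th_∃(𝒮) is the set of existential sentences true in 𝒮.

### 2.2. Nature and the data

Nature chooses a member of MOD(T), names its elements by variables, and lists the basic facts about them.

**(2) DEFINITION:** A *complete assignment* to 𝒮 is a map g from the variables onto the domain |𝒮|. An *environment for 𝒮 via g* is an ω-sequence e such that range(e) = {β : β is basic and 𝒮 ⊨ β[g]}. An *environment for 𝒮* is an environment for 𝒮 via some complete assignment.

SEQ is the set of finite sequences of basic formulas. For σ ∈ SEQ, ∧σ is the conjunction of its terms (a logical truth if σ is empty), and ∃∧σ is the existential closure of ∧σ.

### 2.3. Scientists and success

A *scientist* is a function Ψ from SEQ to ℒ_sen, possibly partial and possibly uncomputable. The notation Ψ(σ) ≠ θ includes the case where Ψ(σ) is undefined. Ψ *converges* on e to θ if Ψ(σ) = θ for all sufficiently long finite initial segments σ of e.

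**(3) DEFINITION:** Let T, **P** ⊆ ℒ_sen. A sentence θ is 𝒮,T,**P**-*interesting* if 𝒮 ⊨ θ, θ ∈ **P**, and T ∪ Th_∃(𝒮) ⊭ θ.

**(4) DEFINITION:** Ψ **P**-*extends* T if, for each 𝒮 ∈ MOD(T) and each environment e for 𝒮, Ψ converges on e to an 𝒮,T,**P**-interesting sentence. T is **P**-*extendable* if some scientist **P**-extends it.

## 3. The method

**(5) DEFINITION:** Let T, **P** ⊆ ℒ_sen. A pair (φ, θ) is *potential* if φ is a universal formula, θ ∈ **P**, and T ∪ {φ} ⊨ θ. A sequence σ ∈ SEQ *cancels* a potential pair (φ, θ) if

- (a) T ∪ {∃∧σ} ⊨ θ, or
- (b) T ∪ {∧σ} ⊨ ¬φ.

The machine M has oracles for T and **P**. By searching for proofs, it enumerates the potential pairs in an order that does not depend on the data. For each σ it likewise enumerates the pairs that σ cancels.

On input τ ∈ SEQ, M *discards* the first length(τ) pairs in the enumeration belonging to each initial segment σ of τ.² It then finds the first potential pair (φ, θ) not discarded, and announces θ. If there is no such pair, its output is undefined. The resulting scientist is denoted M^{T,**P**}.

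## 4. Universality of M, with two corollaries

**(6) THEOREM** (Osherson, Stob and Weinstein): For all T, **P** ⊆ ℒ_sen, if some scientist **P**-extends T, then so does M^{T,**P**}.

The proof rests on one lemma about arbitrary scientists and one about M.

### 4.1. From a scientist to universal formulas

Fix a list α₀, α₁, … of all atomic formulas. Call a finite or infinite sequence *orderly* if its term in each position i is αᵢ or ¬αᵢ. For each complete assignment h to 𝒮 there is exactly one orderly environment eʰ for 𝒮 via h, and:

**(7)** An orderly σ ∈ SEQ is an initial segment of eʰ iff 𝒮 ⊨ ∧σ[h].

**(8) DEFINITION:** Given a scientist Ψ, an integer n ≥ 1 and a sentence θ, let

> Γ(n, θ) = { ∀ȳ ¬∧σ : σ ∈ SEQ is orderly, length(σ) ≥ n, and Ψ(σ) ≠ θ },

where ȳ lists the variables of σ other than x₀, …, xₙ₋₁.

**(9) LEMMA:** Let Ψ be any scientist and 𝒮 any structure.

- (a) If Γ(n, θ) is satisfiable in 𝒮, then Ψ converges to θ on some orderly environment for 𝒮.
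- (b) If Ψ converges on every orderly environment for 𝒮, then some Γ(n, θ) is satisfiable in 𝒮.

*Proof.* (a) Extend an n-tuple satisfying Γ(n, θ) to a complete assignment h. By (7), eʰ has no initial segment σ of length at least n with Ψ(σ) ≠ θ.

(b) Suppose that no Γ(n, θ) is satisfiable in 𝒮. List the pairs (θ, s) ∈ ℒ_sen × |𝒮| so that each occurs infinitely often. Start with any 1-tuple from 𝒮, and treat each listed pair (θ, s) in turn as follows. The current tuple, of length n say, falsifies some member ∀ȳ¬∧σ of Γ(n, θ). Extend the tuple so that it satisfies ∧σ, and then append s.

The union of these tuples is a complete assignment h. By (7), every σ used is an initial segment of eʰ. Since n grows at every step, for each θ these segments include arbitrarily long σ with Ψ(σ) ≠ θ. So Ψ does not converge on eʰ. ∎

### 4.2. From a universal formula to success

**(10) LEMMA:** Let 𝒮 ∈ MOD(T). Suppose that there is a potential pair (φ, θ) such that φ is satisfiable in 𝒮 and T ∪ Th_∃(𝒮) ⊭ θ. Then on every environment for 𝒮, M^{T,**P**} converges to an 𝒮,T,**P**-interesting sentence.

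*Proof.* Let e be for 𝒮 via g. Call a potential pair (φ, θ) *good* if 𝒮 ⊨ φ[g] and T ∪ Th_∃(𝒮) ⊭ θ. The second member of a good pair is true in 𝒮, since T ∪ {φ} ⊨ θ, and so it is 𝒮,T,**P**-interesting.

*A good pair exists.* In the given pair, replace the free variables of φ by variables that g maps to a satisfying tuple, renaming bound variables to avoid clashes. The pair remains potential because T and θ have no free variables.

*No initial segment σ of e cancels a good pair.* Clause (5)(a) fails because Th_∃(𝒮) ⊨ ∃∧σ. Clause (5)(b) fails because 𝒮 and g satisfy T, ∧σ and φ.

*Every other potential pair is cancelled by some initial segment of e.* Any existential formula true in 𝒮 under g follows from range(e), since g names its witnesses and range(e) decides every atomic formula. So if (φ, θ) is not good, then range(e) ⊨ ¬φ or T ∪ range(e) ⊨ θ. By compactness, range(e) can be replaced here by {∧σ} for some initial segment σ of e. The first case gives (5)(b). The second gives (5)(a), again because T and θ have no free variables.

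A pair cancelled by σ has a fixed place in the enumeration belonging to σ, so it is discarded on all sufficiently long extensions of σ. Hence, along e, the finitely many pairs preceding the first good pair are all discarded from some time on, while the first good pair is never discarded. M^{T,**P**} converges to its second member. ∎

### 4.3. Proof of the theorem

Let Ψ **P**-extend T, and let 𝒮 ∈ MOD(T). By Lemma (9)(b), some Γ(n, θ) is satisfiable in 𝒮.

Let 𝒰 be any member of MOD(T) in which Γ(n, θ) is satisfiable. By Lemma (9)(a), Ψ converges to θ on an environment for 𝒰, so θ is 𝒰,T,**P**-interesting. In particular, θ is 𝒮,T,**P**-interesting, and θ is true in every such 𝒰. The latter says that

> T ∪ Γ(n, θ) ⊨ θ.

By compactness, T ∪ {φ} ⊨ θ for some universal φ equivalent to a finite conjunction of members of Γ(n, θ). This φ is satisfiable in 𝒮, so Lemma (10) applies to (φ, θ). As 𝒮 was arbitrary, M^{T,**P**} **P**-extends T. ∎

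### 4.4. Corollaries

The first corollary records the characterization that is implicit in the design of M.

**(11) COROLLARY:** T is **P**-extendable iff each 𝒮 ∈ MOD(T) satisfies a sentence ∃x̄φ, with φ universal, that together with T implies an 𝒮,T,**P**-interesting sentence.

*Proof.* If ∃x̄φ and θ are sentences, then T ∪ {∃x̄φ} ⊨ θ iff T ∪ {φ} ⊨ θ. So Section 4.3 gives necessity and Lemma (10) gives sufficiency. ∎

The second applies to one structure at a time, even if T is not extendable.

**(12) COROLLARY:** Suppose that whenever Ψ converges on an orderly environment for a model of T, its limit is true in that model. Let 𝒮 ∈ MOD(T). If Ψ converges to an 𝒮,T,**P**-interesting sentence on every orderly environment for 𝒮, then M^{T,**P**} does so on every environment for 𝒮.

*Proof.* By Lemma (9), some Γ(n, θ) is satisfiable in 𝒮, and this θ is 𝒮,T,**P**-interesting. By Lemma (9)(a) and the first hypothesis, T ∪ Γ(n, θ) ⊨ θ. Conclude as in Section 4.3. ∎

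## 5. Uniform extension

OSW also consider the requirement that the limiting conjecture depend on the structure alone. Nothing in this section is needed for Theorem (6).

**(13) DEFINITION:** Ψ *uniformly* **P**-*extends* T if for each 𝒮 ∈ MOD(T) there is one 𝒮,T,**P**-interesting sentence θ_𝒮 to which Ψ converges on all environments for 𝒮.

Corollary 21 of OSW asserts that every **P**-extendable theory is uniformly **P**-extendable. The proof of Lemma (10) does show that M's limit is independent of the order of the data. However, the first good pair may depend on the assignment g. Lemma (9) shows that for the theory in OSW's Example 14, no successful scientist is uniform.

**(14) PROPOSITION:** Let ≤ be the only nonlogical symbol of ℒ, and let T axiomatize the linear orders with a least or a greatest point. Let **P** contain λ = ∃x∀y(x ≤ y) and γ = ∃x∀y(y ≤ x). Then T is **P**-extendable, but no scientist uniformly **P**-extends T.

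*Proof.* Let 𝒜, ℬ and 𝒞 be the rational intervals [0, 1), (0, 1] and [0, 1]. Every finite linear order embeds in 𝒜 and in ℬ, so both satisfy T ∪ Th_∃(𝒮) for every 𝒮 ∈ MOD(T). Since ℬ falsifies λ and 𝒜 falsifies γ, whichever of λ, γ holds in 𝒮 is 𝒮,T,**P**-interesting. By Corollary (11), T is **P**-extendable.

Suppose that Ψ uniformly **P**-extends T. By the two parts of Lemma (9), some n-tuple ā in 𝒜 satisfies Γ(n, θ_𝒜). Let 𝒰 ∈ MOD(T) be infinite with a least point. Choose an order embedding f of {0, a₀, …, aₙ₋₁} into 𝒰 that sends 0 to the least point.

Since 𝒜 is dense and has no greatest point, f⁻¹ extends to an embedding into 𝒜 of any finite subset of 𝒰 that includes the range of f. Thus a counterexample to a universal formula at f(ā) in 𝒰 yields one at ā in 𝒜. So f(ā) satisfies Γ(n, θ_𝒜), and Lemma (9)(a) gives θ_𝒰 = θ_𝒜.

Symmetrically, θ_𝒰 = θ_ℬ for every infinite 𝒰 ∈ MOD(T) with a greatest point. Taking 𝒰 = 𝒞 gives θ_𝒜 = θ_ℬ. Hence θ_𝒜 is true in every infinite member of MOD(T). Every model of Th_∃(𝒜) is infinite, so T ∪ Th_∃(𝒜) ⊨ θ_𝒜. This contradicts the assumption that θ_𝒜 is 𝒜,T,**P**-interesting. ∎

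Thus OSW's Corollary 21, and the uniformity clause of their Corollary 23, fail as stated. Their main theorem is unaffected.

## 6. Conclusion

When data arrive in a fixed order, the claim that no naming of further objects can move a scientist from θ is a set of universal formulas. If the scientist is successful, every model of T satisfies such a claim at some tuple, and the claim together with T implies θ. Compactness reduces the claim to one universal formula. For this reason a search through single universal formulas does as well as any scientist in the paradigm.

## Notes

1. I have not had access to the text of the 1990 proof, and the description of Martin and Osherson's technique is from memory. The comparison made here is with that technique as it applies to Theorem (6).
2. If there are any potential pairs, then each σ cancels infinitely many, since φ may be any unsatisfiable universal formula. So this step terminates. The proofs apply to any choice of the enumerations.

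## References

Bazhenov, N., Fokina, E. & San Mauro, L. (2020). Learning families of algebraic structures from informant. *Information and Computation*, 275, 104590.

Blum, L. & Blum, M. (1975). Toward a mathematical theory of inductive inference. *Information and Control*, 28, 125–155.

Cipriani, V. & Rossegger, D. (2025). Uniformity in learning structures. arXiv:2512.01867.

Gold, E.M. (1967). Language identification in the limit. *Information and Control*, 10, 447–474.

Martin, E. & Osherson, D. (1998). *Elements of scientific inquiry*. MIT Press.

Osherson, D., Stob, M. & Weinstein, S. (1990). A mechanical method of successful scientific inquiry. In M. Fulk & J. Case (Eds.), *Proceedings of the Third Annual Workshop on Computational Learning Theory*. Morgan Kaufmann.

Osherson, D., Stob, M. & Weinstein, S. (1992). A universal method of scientific inquiry. *Machine Learning*, 9, 261–271.

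Vaught, R. (1974). Invariant sets in topology and logic. *Fundamenta Mathematicae*, 82, 269–294.
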